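# On the Number of Parents Needed to Overcome Gaps by Recombination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider evolution strategies in $\mathbb R^n$ that start from a single point and apply isotropic mutations to the centroid of $\mu$ parents. We determine how many evaluations elitist selection needs to overcome a gap of size $\Delta\le 1/3$ in Jägersküpper's functions Gap and Cliff. Optimized over the number of offspring and over all mutation adaptations, this number is $\exp(\Theta(n\Delta/\mu^2))$, up to polynomial factors. Polynomial runtime is therefore possible exactly when $\Delta=O(\mu^2\log n/n)$. The lower bound applies to every $\mu$. The matching upper bound assumes that $\mu$ lies between a large constant and $\mathrm{poly}(n)$, and the initial distance from the optimum between $4\mu$ and $\mathrm{poly}(n)$.

A simple success rule attains the upper bound. Its analysis extends to smooth strongly convex functions of bounded condition number that are obstructed on well-separated bands of levels of small constant relative width. With comma selection, sufficiently many but $O(\sqrt n)$ parents, and a start at a large distance $d$, the rule approximates the global optimum to within $\varepsilon$ in $O(n\log(d/\varepsilon))$ evaluations, with failure probability $e^{-\Omega(\sqrt n)}\log(d/\varepsilon)$.

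## 1 Introduction

The $(\mu/\mu+\lambda)$ evolution strategy (ES) minimizes a function on $\mathbb R^n$ with a population of $\mu$ parents. In each generation it averages the parents (*intermediate recombination*) and creates $\lambda$ mutants of this centroid. It then keeps the $\mu$ best among parents and offspring (*elitist selection*). The $(\mu/\mu,\lambda)$ ES selects among the offspring only (*comma selection*). For $\mu=1$ recombination has no effect.

In $\{0,1\}^n$, the benefit of recombination is traditionally studied on the function Jump. Jansen and Wegener (2002) proved that crossover can reduce its runtime from superpolynomial to polynomial. Their proof needs a small crossover probability, a restriction that has been lifted only in part (Opris, Lengler, and Sudholt, 2024).

Jägersküpper (2005) studied two continuous counterparts, Gap and Cliff. Both are variants of the Euclidean norm with a spherical obstacle of size $\Delta$. He proved that the $(1+\lambda)$ ES with isotropic mutations can overcome the obstacle in polynomial time only if $\Delta=O(\log n/n)$, however the mutations are adapted. He left upper bounds for actual adaptation rules open, and he suggested that recombination might help, for instance in a $(2+1)$ ES. Our aim is to find out how much it helps.

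A heuristic calculation suggests the answer. Let the centroid have norm $r$ and the mutations length $s$. A mutant whose direction has component $u$ towards the origin has squared norm $r^2+s^2-2rsu$. Among $T$ samples, $u$ reaches about $\delta=\sqrt{2\ln T/n}$. The selected mutations are nearly orthogonal, so the next centroid has squared norm about
$$r^2-2rs\delta+s^2/\mu .$$
It thus advances as long as $s<2\mu\delta r$. This is the *genetic repair* effect of Beyer (1995, 2001).

What matters for gaps is that the squared norm of the centroid is smaller than that of the parents by about $s^2$. For $r\approx1$ this difference can be of order $\mu^2\ln T/n$. When the parents reach the outer edge of a gap, their centroid may already be past the inner edge. Shortening the mutations, which traps the $(1+1)$ ES, then brings the population across.

This calculation ignores surviving parents, unequal mutation lengths and the need to find the right length. We prove the following results, all for a population that starts in a single point.

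- **Lower bound (Theorems 1 and 2).** For every $\mu$, $\lambda$ and adaptation, a strategy that starts at distance at least $1$ overcomes a gap of size $\Delta\le1/3$ within $T$ evaluations with probability at most $2T(T+\mu)e^{-\Omega(n\Delta/\mu^2)}$. This holds for elitist selection on Gap and Cliff, and for comma selection on Gap.
- **Upper bound (Theorem 3).** A success rule for mutations of fixed length attains this exponent up to a constant factor. It needs $\mu$ at least a large constant, a suitably large $\lambda$, and a distant start with short mutations. It also handles any number of well-separated obstacles of small relative width on a smooth strongly convex function of bounded condition number.
- **Linear time (Theorem 3).** With comma selection, $\mu=\lceil C\sqrt n\rceil$, $\lambda=5\mu$ and such a start, the rule needs only $O(n\log(d/\varepsilon))$ evaluations to reduce the distance from $d$ to $\varepsilon$, even on Gap with $\Delta=1/3$. This is the order that the $(1+1)$ ES needs when there is no gap at all (Jägersküpper, 2003).

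The benefit of large recombining populations on multimodal functions is known from experiments (Hansen and Kern, 2004). For Rastrigin's function it has been explained by models that rest on approximations (Schönenberger and Beyer, 2023; Omeradzic and Beyer, 2023). Rigorous results for recombining strategies include linear convergence on scaling-invariant functions (Touré, Auger, and Hansen, 2023) and near a local minimum (Gissler, 2026). In $\{0,1\}^n$, Doerr (2019) showed that the compact genetic algorithm crosses small gaps at no extra cost. We know of no earlier matching bounds that relate gap size, population size and runtime for recombination in $\mathbb R^n$.

Sections 2 and 3 introduce the algorithms and functions. Sections 4 and 5 contain the lower bounds, and Sections 6 and 7 the upper bounds. We combine them in Section 8 and conclude in Section 9.

## 2 Preliminaries

The population $P_0$ consists of $\mu$ copies of a point $x_0$. Individuals are regarded as distinct even when their positions coincide. In generation $t=0,1,\dots$ the parents are $P_t$, with centroid $m_t$, and $\lambda$ offspring $m_t+z$ are created.

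Mutations are **isotropic**, that is, $z=\ell\omega$. The $\lambda$ lengths $\ell$ are chosen first. They may be random, may differ from each other, and may depend arbitrarily on the past and on the function. The directions $\omega$ are then drawn independently and uniformly from the unit sphere. This includes Gaussian mutations under the 1/5-rule, self-adaptation or cumulative step-size adaptation.

Selection yields $P_{t+1}$, with ties broken by order of creation. Comma selection requires $\lambda\ge\mu$. The **runtime** is the number of offspring evaluated.

We assume $n\ge4$ and use three facts about a uniform direction $\omega$. First, the even moments of $\omega_1$ are at most those of a normal variable with variance $1/n$. Hence, for $v\in\mathbb R^n$ and $\tau\ge0$,
$$\mathsf E\,e^{v\cdot\omega}\le e^{|v|^2/(2n)}\qquad\text{and}\qquad \mathsf P\{v\cdot\omega>\tau|v|\}\le e^{-n\tau^2/2}. \tag{1}$$

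Second, $\omega_1$ has density $(1-y^2)^{(n-3)/2}/\Psi$ with $\Psi<\sqrt{2\pi/(n-2)}$ (Jägersküpper, 2003). Multiplying the density by $y\le1$ and integrating gives, for $0\le\tau\le1$,
$$\mathsf P\{\omega_1\ge\tau\}\ge\frac{(1-\tau^2)^{n/2}}{3\sqrt n}. \tag{2}$$

Third, Lévy's inequality (see Ledoux, 2001) implies for every $L$-Lipschitz function $h$ on the sphere that
$$\mathsf P\{|h(\omega)-\mathsf Eh|>2L\tau\}\le2e^{-n\tau^2/2}. \tag{3}$$

## 3 Function Scenario

For $0<\Delta\le1/3$, the functions studied by Jägersküpper (2005) are
$$\mathrm{Gap}^\Delta(x)=\begin{cases}2&\text{if }1-\Delta\le|x|<1,\\ |x|&\text{otherwise,}\end{cases}\qquad
\mathrm{Cliff}^\Delta(x)=\begin{cases}|x|+\Delta&\text{if }|x|<1-\Delta,\\ |x|&\text{otherwise.}\end{cases}$$
The gap is **overcome** when a point of $B=\{x:|x|<1-\Delta\}$ enters the population. We put $R=\{x:|x|\ge1\}$ for Gap and $R=\mathbb R^n\setminus B$ for Cliff. On $R$, each function equals $|x|$.

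Our upper bounds hold for a wider class. Let $\kappa\ge1$, and let $g$ be twice continuously differentiable with
$$2I\preceq\nabla^2g\preceq2\kappa I,\qquad \min g=g(x^*)=0 .$$
For $\kappa=1$ this means $g(x)=|x-x^*|^2$. Put $\Lambda=10^{10}(\kappa+3)$. Let $b_1,b_2,\dots$ be a finite or infinite sequence of positive numbers with $b_{k+1}\le b_k/\Lambda$. The **bands** of relative width $\Gamma$ are
$$J_k=\{x:(1-\Gamma)b_k\le g(x)<b_k\}.$$
We call a measurable function $f$ **$(\kappa,\Gamma)$-gapped** if the following hold for some such $g$ and bands.

- **(G1)** If $x$ lies in no band and $g(x)<g(y)$, then $f(x)<f(y)$.
- **(G2)** Either $\Gamma\le3/7$, or else $\Gamma\le3/4$ and $g(x)<g(y)$ implies $f(x)\le f(y)$ for $x,y$ in the same band.

The point $x^*$ is then the unique global minimizer. For $\Gamma\le3/7$, the values inside a band are arbitrary, except that they must exceed the values at the unobstructed points below it. A band may contain walls, deceptive slopes or local minima, without any symmetry.

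Both benchmark functions are $(1,\Gamma)$-gapped with a single band and $b_1\le1$. The band is $1-\Delta\le|x|<1$ for Gap and $1-2\Delta\le|x|<1-\Delta$ for Cliff. In both cases $\Gamma\le\min\{3\Delta,3/4\}$.

## 4 Lower Bound for Elitist Selection

With recombination it no longer suffices to bound the success probability of one mutation. We must exclude that the parents gradually spread so far apart that their centroid lies deep inside the gap. To do so we trace two lines of descent backwards until they meet. This idea comes from coalescent theory (Kingman, 1982); Jägersküpper and Witt (2005) used family trees for strategies without recombination.

Consider the $(\mu/\mu+\lambda)$ ES on Gap or Cliff with $|x_0|\ge1$. In this section and the next, let
$$\delta=\frac{\sqrt\Delta}{80\mu}.$$
Call a run *regular* if each of the first $T$ offspring $m_t+z$ satisfies
$$z\cdot x\ge-\delta|z||x|$$
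for every $x$ that is a parent or an earlier offspring of the same generation. By (1), a run fails to be regular with probability at most $T(T+\mu)e^{-n\delta^2/2}$.

Fix a regular run and consider the generations completed within $T$ evaluations. Let $w_t$ be the largest norm in $P_t$. We show by induction that
$$P_t\subseteq R\qquad\text{and}\qquad x\cdot x'\ge(1-\Delta)w_t^2\quad\text{for all }x,x'\in P_t, \tag{4}$$
including $x=x'$. This is clear for $t=0$. Assume it for all $t<\tau$.

**One generation.** Let $t<\tau$. Averaging over the parents gives $|m_t|^2\ge(1-\Delta)w_t^2$ and $z\cdot m_t\ge-\delta|z|w_t$. Each offspring $y=m_t+z$ therefore satisfies
$$|y|^2\ge(1-\Delta)w_t^2-2\delta|z|w_t+|z|^2\ge(1-\Delta-\delta^2)w_t^2>(1-\Delta)^2w_t^2. \tag{5}$$

An offspring $y\notin R$ is worse than every parent. On Gap, $w_t\ge1$ and (5) exclude $y\in B$. So $y$ has value $2$, while (5) gives $w_t<3/2$. On Cliff, (5) gives $w_t<1$, so $y$ has value greater than $(1-\Delta)w_t+\Delta>w_t$.

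It follows that $P_{t+1}\subseteq R$ and $(1-\Delta)w_t\le w_{t+1}\le w_t$. Every discarded parent has norm at least $w_{t+1}$. An accepted offspring has $|y|\le w_t$, so the first inequality in (5) gives $|z|\le2\sqrt\Delta\,w_t$.

**A time window.** Let $t_0<\tau$ be the largest index with $(1-\Delta)w_{t_0}^2\ge w_\tau^2$, or $t_0=0$ if there is none. All inner products within $P_{t_0}$ are at least $w_\tau^2$, either by (4) or because $P_0$ consists of copies of one point. Since $(1-\Delta)w_{t_0+1}^2<w_\tau^2$, we also have
$$w_{t_0}^2\le(1-\Delta)^{-3}w_\tau^2\le4w_\tau^2.$$
Hence every offspring $m_t+z$ accepted in a generation $t\in[t_0,\tau)$ satisfies
$$z\cdot x\ge-\eta,\qquad\eta:=8\delta\sqrt\Delta\,w_\tau^2=\frac{\Delta w_\tau^2}{10\mu}, \tag{6}$$
whenever $x$ is a parent, the centroid $m_t$, or an earlier accepted offspring of that generation.

**Two lineages.** The run remains fixed; the following randomness serves only the analysis. Given $x\in P_\tau$, put $X_\tau=x$ and define $X_t\in P_t$ for $t=\tau-1,\dots,t_0$ as follows. If $X_{t+1}$ was created in generation $t$, *resample* $X_t$ uniformly from $P_t$. Otherwise put $X_t=X_{t+1}$. Define an independent lineage $Y_t$ starting from $x'\in P_\tau$.

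A step in which at least one lineage is resampled is a *move*. At a move,
$$X_{t+1}\cdot Y_{t+1}\ \ge\ \mathsf E[X_t\cdot Y_t\mid X_{t+1},Y_{t+1}]-2\eta. \tag{7}$$
Indeed, a resampled individual has mean $m_t$. By (6), replacing a new individual $m_t+z$ by $m_t$ increases the inner product by at most $\eta$. If both individuals are new and distinct, we replace the later one first. If they are identical, we use $|m_t+z|^2\ge|m_t|^2-2\eta$.

A move that results in $X_t=Y_t$ is a *meeting*. Each move is a meeting with conditional probability exactly $1/\mu$. We stop at the first meeting in an individual outside $P_\tau$, or at $t_0$ if there is no such meeting.

When we stop, the inner product is at least $w_\tau^2$. At $t_0$ this was shown above, and an individual discarded before time $\tau$ has norm at least $w_\tau$. Summing (7) up to the stopping time yields
$$x\cdot x'\ge w_\tau^2-2\eta\,\mathsf E[\text{number of moves}]=w_\tau^2-2\eta\mu\,\mathsf E[\text{number of meetings}]. \tag{8}$$

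**Counting meetings.** List $P_\tau$ as $p_1,\dots,p_\mu$ in order of creation. At most one meeting takes place in each $p_k$, since afterwards both lineages stay there until they pass its birth.

Suppose that $p_k$ is neither $x$ nor $x'$. A lineage that lands on some $p_i$ with $i<k$ cannot visit $p_k$ afterwards. So it visits $p_k$ only if its first resampling into $\{p_1,\dots,p_k\}$ hits $p_k$. Whenever $p_k$ belongs to $P_t$, so do $p_1,\dots,p_{k-1}$. Each of them is therefore at least as likely as $p_k$ to be hit first, and the lineage visits $p_k$ with probability at most $1/k$.

By independence, both lineages visit $p_k$ with probability at most $1/k^2$. We add one meeting each for $x$ and $x'$, and one for the final meeting. The expected number of meetings is then at most $3+\pi^2/6<5$. Now (8) gives
$$x\cdot x'\ge w_\tau^2-10\mu\eta=(1-\Delta)w_\tau^2,$$
which completes the induction. A regular run thus stays in $R$, and we obtain the first theorem.

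**Theorem 1** *Let the $(\mu/\mu+\lambda)$ ES minimize $\mathrm{Gap}^\Delta$ or $\mathrm{Cliff}^\Delta$, where $0<\Delta\le1/3$, starting from $\mu$ copies of a point of norm at least $1$. For all $\mu,\lambda\ge1$ and every adaptation of the isotropic mutations, the probability of overcoming the gap within $T$ evaluations is at most*
$$2T(T+\mu)\exp\Big(-\frac{n\Delta}{12800\,\mu^2}\Big).$$

## 5 Lower Bound for Comma Selection

Under comma selection the population can enter the plateau of Gap, so a different argument is needed. We show that long mutations cannot move the centroid inwards, and that short ones receive no guidance from selection.

Put $r_t=|m_t|$, where $r_0\ge1$. By (1), except with probability $(2T+T^2/2)e^{-n\delta^2/2}$, the first $T$ mutations satisfy
$$|z\cdot m_t|\le\delta|z|r_t\qquad\text{and}\qquad z\cdot z'\ge-\delta|z||z'|,$$
where $z'$ is any other of these mutations from the same generation. Assume this. Every offspring then has squared norm at least $(1-\delta^2)r_t^2$. Hence $B$ is not hit while $r_t^2\ge1-\Delta$.

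For the $\mu$ selected mutations we have $|\sum z|^2\ge(1-\delta\mu)\sum|z|^2\ge\frac12\sum|z|^2$. Therefore
$$r_{t+1}^2\ge r_t^2+\sum_{z\text{ selected}}\zeta(z),\qquad\zeta(z):=\frac{2\,m_t\cdot z}{\mu}+\frac{|z|^2}{2\mu^2}. \tag{9}$$
Since $\zeta(z)\ge-2\delta^2r_t^2$, this implies $r_{t+1}^2\ge(1-\Delta/4)r_t^2$.

Call $z$ *short* if $|z|<4\mu\delta=\sqrt\Delta/20$. If $r_t\le1$, all other mutations have $\zeta(z)\ge0$. If $1-\Delta\le r_t^2\le1-\Delta/4$, every short mutation lands on the plateau.

Suppose that $r_\tau^2<1-\Delta$ for the first time. Let $t_0-1$ be the last earlier index at which $r_t^2>1-\Delta/4$. Then $r_{t_0}^2\ge1-\Delta/2$. By (9), the values $\zeta(z)$ of the selected short mutations in generations $t_0,\dots,\tau-1$ sum to less than $-\Delta/2$.

We bound the probability of this without conditioning on the event assumed above. In each generation with $r_t\le1$, *mark* the short mutations that would be selected if all short mutations received the value $2$. In the situation just described, the marked mutations are exactly the selected short ones.

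The marks depend only on the past, the lengths, and the directions of the other mutations. Given these, the marked directions are independent and uniform, and (1) gives
$$\mathsf E\,e^{-n\zeta(z)/4}\le\exp\Big(\frac{n|z|^2(r_t^2-1)}{8\mu^2}\Big)\le1 .$$
For fixed $t_0$, the product of the factors $e^{-n\zeta(z)/4}$ over the marked mutations is thus a nonnegative supermartingale, indexed by generations. By the maximal inequality, the sum ever falls below $-\Delta/2$ with probability at most $e^{-n\Delta/8}$.

There are at most $T$ choices of $t_0$. The total probability is at most $(3T+T^2/2)e^{-n\delta^2/2}$, which proves the following.

**Theorem 2** *With the same initialization and range of $\Delta$, the bound of Theorem 1 holds for the $(\mu/\mu,\lambda)$ ES on $\mathrm{Gap}^\Delta$, for all $\lambda\ge\mu\ge1$ and every adaptation of the isotropic mutations.*

## 6 Upper-Bound Argumentation

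**The success rule.** All mutations of generation $t$ have the same length $s_t$. The *reference parent* is the best parent under elitist selection and the worst parent under comma selection. A generation *succeeds* if at least $\mu$ offspring are strictly better than the reference parent. We set
$$s_{t+1}=\begin{cases}(1+1/\mu)\,s_t&\text{after a success,}\\ s_t/10&\text{after a failure.}\end{cases}$$
For $\lambda=5\mu$ this is a 1/5-rule with asymmetric factors. A related rule for comma selection is due to Ait Elhara, Auger, and Hansen (2013). Under either selection, a success replaces the population by the $\mu$ best offspring.

The analysis has three parts. Away from the bands, a failure occurs only when the mutations are long. When they are long, the reduction after a failure carries the offspring over an entire band. Finally, the mutations become long again before the next band is reached.

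**Assumptions.** Fix $\kappa$. In this section and the next, $O(\cdot)$ hides constants that depend only on $\kappa$. The small constant $c$ and the large constant $C$ also depend only on $\kappa$. Let $f$ be $(\kappa,\Gamma)$-gapped, put $d=|x_0-x^*|$, and assume
$$n\ge C,\qquad d\ge4\mu\sqrt{b_1},\qquad0<\varepsilon\le s_0\le d/n,\qquad\Gamma\le c\ \text{ if }\kappa>1. \tag{10}$$
We treat two settings together.

- **(A)** Selection is elitist or comma, $\mu\ge C$, $(n\mu)^5\le\lambda\le e^{cn}$, and $\Gamma\le c\mu^2\ln\lambda/n$. Here we put $\delta=\sqrt{4\ln\lambda/(3n)}$ and $\hat\delta=3\delta/2$.
- **(B)** Selection is comma, $C\sqrt n\le\mu\le n$, and $\lambda=5\mu$. Here we put $\delta=1/(2\sqrt n)$ and $\hat\delta=n^{-1/4}$.

First choose a sufficiently small constant $c_1=c_1(\kappa)\le1$. Let $\theta_0=1$ if $\kappa=1$ and $\theta_0=c_1$ otherwise, and put
$$\theta=\min\{\theta_0,\ c_1\mu^2\delta^2\},\qquad\beta=\sqrt{24/\mu+8\ln\lambda/n},\qquad\xi=10^{-7}.$$
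We may assume $\theta(\kappa-1)\le1/100$. Then choose $c$ and $C$. In both settings, this choice ensures $\Gamma\le\theta$ and makes
$$1/\mu,\qquad\beta,\qquad\hat\delta/\sqrt\theta,\qquad\ln\lambda/(n\delta) \tag{11}$$
smaller than any prescribed positive constant.

**Spherical means.** The Hessian bounds give
$$|x-x^*|^2\le g(x)\le\kappa|x-x^*|^2\qquad\text{and}\qquad4g\le|\nabla g|^2\le4\kappa g.$$
Define $G(m,s)=\mathsf E\,g(m+s\omega)$ and $S(m,s)=G(m,s)-g(m)$. The function $S(m,\cdot)$ is convex, vanishes at $0$, and has derivative between $2s$ and $2\kappa s$. In particular,
$$s^2\le S(m,s)\le\kappa s^2,\qquad S(m,\alpha s)\le\alpha S(m,s)\quad(0\le\alpha\le1). \tag{12}$$
The gradient $\nabla G(m,s)=\mathsf E\nabla g(m+s\omega)$ with respect to $m$ is $2\kappa$-Lipschitz in each argument. For generation $t$ write
$$g_t=g(m_t),\qquad S_t=S(m_t,s_t),\qquad q_t=g_t+S_t,\qquad v_t=\nabla G(m_t,s_t),$$
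and define the remainder $h_t$ by
$$g(m_t+s_t\omega)=q_t+s_t\,v_t\cdot\omega+h_t(\omega).$$

The function $g(x)-|x-x^*|^2$ has a $2(\kappa-1)$-Lipschitz gradient. The quadratic $|x-x^*|^2$ contributes nothing to $h_t$ or to $v_t-\nabla g(m_t)$. Hence $h_t$ has mean zero and is $4(\kappa-1)s_t^2$-Lipschitz, and
$$2\sqrt{g_t}-2(\kappa-1)s_t\le|v_t|\le2\sqrt{\kappa g_t}+2(\kappa-1)s_t. \tag{13}$$

**Typical generations.** Put $\nu_t=300(\kappa-1)\delta s_t^2$. Generation $t$ is *typical* if the following hold.

- **(T1)** Every direction satisfies $|h_t(\omega)|\le8(\kappa-1)\hat\delta s_t^2$, and $|v_i\cdot\omega|\le\hat\delta|v_i|$ for $\max\{0,t-3\}\le i\le t$.
- **(T2)** Every set of at most $\mu$ directions satisfies $|\sum\omega|\le\beta\mu$ and $\sum|h_t(\omega)|\le\mu\nu_t$.
- **(T3)** At least $\mu$ offspring have $g$-value at most $q_t-\delta|v_t|s_t+\nu_t$.

We estimate the failure probabilities given the past. By (1) and (3), (T1) fails with probability at most $10\lambda e^{-n\hat\delta^2/2}$.

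For the first part of (T2), take a $1/2$-net of the sphere with at most $5^n$ points. A sum of norm greater than $\beta\mu$ has inner product greater than $\beta\mu/2$ with some net point. There are at most $\lambda^\mu$ nonempty sets to consider. By the moment bound in (1), the failure probability is at most
$$5^n\lambda^\mu e^{-n\beta^2\mu/8}=5^ne^{-3n}\le e^{-n}.$$

In setting (A), (T1) gives $|h_t(\omega)|\le\nu_t$ for all offspring, and hence the second part of (T2). We may assume $\delta^2\le1/20$. By (2), a direction then satisfies $v_t\cdot\omega\le-\delta|v_t|$ with probability at least $\lambda^{-0.7}/(3\sqrt n)$. The expected number of such directions is at least $8\mu\lambda^{0.1}$. By Chernoff's bound, fewer than $\mu$ occur with probability at most $\exp(-\lambda^{0.1})$.

In setting (B), a direction satisfies $v_t\cdot\omega\le-\delta|v_t|$ with probability at least $0.3$, because $\sqrt n\,\omega_1$ converges to a standard normal variable. If $\kappa=1$, then $h_t=0$. Otherwise (3) shows that $U=18.75\,|h_t(\omega)|/\nu_t$ satisfies $\mathsf P\{U>u\}\le2e^{-u^2/2}$, so $\mathsf EU<2.6$. A sum of $5\mu$ independent copies of this sub-Gaussian variable exceeds $18.75\mu$ with probability $e^{-\Omega(\mu)}$, which gives the second part of (T2). Each offspring meets the bound in (T3) with probability at least $0.29$, so (T3) also fails with probability $e^{-\Omega(\mu)}$.

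Altogether, a generation is atypical with probability
$$O(\lambda^{-1/2})\ \text{ in setting (A)},\qquad e^{-\Omega(\sqrt n)}\ \text{ in setting (B)}. \tag{14}$$

## 7 Overcoming the Gaps

The remaining argument is deterministic and assumes that all generations involved are typical. By (T1), (13) and $q_t\ge g_t+s_t^2$, every offspring $y$ of generation $t$ satisfies
$$|g(y)-q_t|=O\big(\hat\delta s_t(\sqrt{g_t}+s_t)\big)\le q_t/2. \tag{15}$$
Define
$$e_t=\theta g_t/s_t^2\qquad\text{and}\qquad W_t=\max\{g(x):x\in P_{t+1}\}.$$
A small $e_t$ means that the mutations are long. We begin by showing that, over a few generations, the level of the offspring is essentially determined by the mutation length.

**Claim 1.** *Let generation $t$ succeed, with $e_t\le500$. For $0\le j\le3$, every offspring $y$ of generation $t+j$ satisfies*
$$|g(y)-G(m_t,s_{t+j})|\le\xi s_t^2,$$
*and $|g_{t+j}-g_t|\le\xi s_t^2$. For $j\le1$ we also have $|g(y)-q_t|\le\xi s_t^2$.*

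*Proof.* We have $s_{t+j}\le2s_t$, and both $\sqrt{g_t}$ and $|v_t|$ are $O(s_t/\sqrt\theta)$. Put $u_j=m_{t+j}-m_t$. For $j\ge1$, all members of $P_{t+j}$ were created in generations $t,\dots,t+j-1$. So $u_j$ is a convex combination of $u_0,\dots,u_{j-1}$ plus the mean of $\mu$ mutations from these generations. By (T1) and (T2),
$$|u_j|=O(\beta s_t),\qquad|v_t\cdot u_j|=O(\hat\delta|v_t|s_t).$$
For $0\le s\le2s_t$, Taylor's formula now gives
$$|G(m_{t+j},s)-G(m_t,s)|\le|v_t\cdot u_j|+2\kappa s_t|u_j|+\kappa|u_j|^2=O(\hat\delta/\sqrt\theta+\beta)\,s_t^2.$$
We apply this with $s=0$, and with $s=s_{t+j}$ together with (15). For the last assertion we add $0\le G(m_t,s_{t+1})-q_t\le3\kappa s_t^2/\mu$. The claim follows because the quantities (11) are small. ∎

Next, a failure after a success is caused either by long mutations or by a band.

**Claim 2.** *Let generation $t$ succeed and generation $t+1$ fail. If $e_t\ge\xi$, then some offspring of generation $t$ or $t+1$ with $g$-value at most $W_t$ lies in a band.*

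*Proof.* Suppose there is no such offspring. By (G1), $P_{t+1}$ consists of $\mu$ offspring with the smallest $g$-values. Its reference parent $p$ has the smallest of these values under elitist selection, and the largest under comma selection.

Let $\bar g$ be the mean of $g$ over $P_{t+1}$, and put $D=\delta|v_t|s_t$. Then
$$\bar g\le g(p)+D/2+2\nu_t .$$
For comma selection this is immediate. For elitist selection we are in setting (A), where (T3) gives $\bar g\le q_t-D+\nu_t$ and (T1) gives $g(p)\ge q_t-3D/2-\nu_t$.

By Taylor's formula and (T2),
$$q_{t+1}\le q_t+v_t\cdot(m_{t+1}-m_t)+\kappa(\beta^2+3/\mu)s_t^2\le\bar g+\nu_t+\kappa(\beta^2+3/\mu)s_t^2 .$$
Since $\nu_{t+1}\le2\nu_t$, (T3) provides $\mu$ offspring of generation $t+1$ with $g$-value at most
$$g(p)+D/2+\big[5\nu_t+\kappa(\beta^2+3/\mu)s_t^2\big]-\delta|v_{t+1}|s_t. \tag{16}$$

The assumption $e_t\ge\xi$ gives $s_t\le10^4\sqrt{\theta g_t}$. By the definition of $\theta$,
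$$(\kappa-1)s_t=O(\sqrt{c_1g_t})\qquad\text{and}\qquad s_t/\mu=O(\delta\sqrt{c_1g_t}).$$
Thus (13) gives $|v_t|\ge\sqrt{g_t}>0$. The bracket in (16) is $O\big(\sqrt{c_1}+\ln\lambda/(n\delta)\big)D$, and so at most $D/4$. Moreover,
$$|v_{t+1}|\ge|v_t|-2\kappa(\beta+1/\mu)s_t\ge\tfrac78|v_t|.$$
Hence (16) is smaller than $g(p)\le W_t$. By our supposition these $\mu$ offspring lie in no band, so they are strictly better than $p$. This contradicts the failure of generation $t+1$. ∎

A band may lure the population outwards. The next claim limits this effect. Put $\rho=1/(1-\Gamma)$ if $\Gamma\le3/7$, and $\rho=1$ otherwise. In both cases
$$\rho\le7/4,\qquad\rho\Gamma\le3/4,\qquad\rho(1-\Gamma)\le1 .$$

**Claim 3.** *Let generations $a,\dots,t$ all succeed, with $e_a\le201$. Then:*

1. *If $W_a<(1-\Gamma)b_k$, then $W_t<(1-\Gamma)b_k$.*
2. *We have $q_t\le\rho W_a+5\xi s_t^2$.*
3. *We have $e_t\le2e_a+1$. If $e_a\le1/100$, then also $\Gamma q_t\le0.8\,S_t$.*

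*Proof.* We use induction on $t$. For $a\le i<t$, part 3 gives $e_i\le403$. For $t>a$, Claim 1 then gives $e_t\le e_{t-1}+\xi\le500$. So Claim 1 applies throughout. In particular, the $g$-values of any two offspring of generations $i$ and $i+1$ differ by at most $2\xi s_i^2$, and by a factor of at most $2$.

Call $i\in[a,t)$ a *rise* if $W_{i+1}>\max\{W_i,W_a\}$. At a rise, an offspring $y$ with $g(y)=W_{i+1}$ is better than the reference parent $p\in P_{i+1}$, although $g(p)<g(y)$. By (G1), $p$ lies in a band $J_l$. Using part 1 for generation $i$, we get
$$(1-\Gamma)b_l\le W_a<W_{i+1}<2b_l,\qquad W_{i+1}\le b_l+2\xi s_t^2 .$$
The intervals $[(1-\Gamma)b_l,2b_l)$ are disjoint. So $l$ is the same at all rises, and no rise reaches a higher band. This proves part 1.

If there is a rise, then $b_l\le\rho W_a+2\xi s_t^2$. For $\Gamma\le3/7$ this follows from the display. For larger $\Gamma$, consider the first rise, at which $g(p)\le W_a$. By (G2) we have $y\notin J_l$, so $b_l\le g(y)\le W_a+2\xi s_t^2$.

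With or without rises, therefore, $W_t\le\rho W_a+4\xi s_t^2$. Claim 1 gives part 2.

Finally, $W_a\le g_a+(\kappa+\xi)s_a^2$ and $s_a\le s_t$. So part 2 implies
$$\frac{q_t}{S_t}\le1+\frac{g_t}{s_t^2}\le\rho\Big(\frac{g_a}{s_a^2}+\kappa\Big)+7\xi .$$
Subtracting $1$ in the second inequality and multiplying by $\theta$ gives $e_t\le2e_a+3/4+2\theta(\kappa-1)+7\xi$. Multiplying the display by $\Gamma\le\theta$ gives the same upper bound for $\Gamma q_t/S_t$. Since $\theta(\kappa-1)\le1/100$, part 3 follows. ∎

The fourth claim describes the crossing itself.

**Claim 4.** *Let generation $t$ succeed and generation $t+1$ fail, and assume*
$$e_t\le2,\qquad\Gamma q_t\le0.8\,S_t. \tag{17}$$

- *(a) If an offspring of generation $t$ or $t+1$ lies in $J_k$, then generation $t+2$ succeeds and $W_{t+2}<(1-\Gamma)b_k$.*
- *(b) If $e_t<\xi$, then generation $t+2$ or $t+3$ succeeds.*

*In both cases, the next successful generation $a'$ satisfies $W_{a'}\le g_t+S_t/8$.*

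*Proof.* Suppose that generations $t+1,\dots,t+j$ fail, where $j\in\{1,2\}$. Put $S=S_t$ if $j=1$ and $S=S(m_t,s_{t+2})$ if $j=2$. Then $s_t^2/100\le S\le S_t$.

By Claim 1, all parents of generation $t+j+1$ have $g$-value at least $g_t+0.99S$. By Claim 1 and (12), all its offspring $y$ satisfy
$$g_t+\frac{s_t^2}{2\cdot10^4}\le g(y)\le g_t+\frac S8. \tag{18}$$
So this generation succeeds unless one of its offspring lies in a band.

Now assume that $\Gamma(g_t+S)\le0.8S$, and that $J_k$ contains a point with $g$-value within $S/100$ of $g_t+S$. Then
$$(1-\Gamma)b_k\ge(1-\Gamma)(g_t+0.99S)\ge g_t+0.19S$$
and
$$b_{k+1}\le\frac{4(g_t+1.01S)}{\Lambda}\le g_t+\frac{s_t^2}{2\cdot10^4}$$
if there is a band $J_{k+1}$. By (18), all offspring lie below $J_k$ and above all lower bands. The generation therefore succeeds.

Taking $j=1$ proves (a). For (b), suppose that generation $t+2$ fails. Then one of its offspring lies in a band. For $j=2$ we have $\Gamma(g_t+S)\le(3/4+100e_t)S\le0.8S$, so generation $t+3$ succeeds. The bound on $W_{a'}$ is part of (18). ∎

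**The first streak.** A *streak* is a maximal sequence of consecutive successful generations. We say that it *ends with long mutations* if its last generation has $e_t<\xi$. This implies (17), because $\Gamma q_t/S_t\le3/4+e_t$.

As long as all generations before $t$ have succeeded, $|m_t-x_0|\le\sum_{i<t}s_i\le\mu s_t$. Therefore
$$d\le\sqrt{g_t}+\mu s_t\le2\mu\sqrt{q_t}.$$
By (10) we get $q_t\ge4b_1$, and by (15) no offspring of generation $t$ lies in a band.

Generation $0$ succeeds by (T3). Indeed, $s_0\le d/n$ gives $|v_0|\ge d$ and $\kappa s_0^2+\nu_0<\delta|v_0|s_0$. Throughout the first streak, (G1) gives $W_t\le g_0\le\kappa d^2$, and (15) gives $s_t^2\le2\kappa d^2$. This streak is therefore finite, and by Claim 2 it ends with long mutations.

**The later streaks.** We show that every later streak starts in a generation $a$ of one of two types.

- *Type I:* $e_a\le1/100$.
- *Type II:* $e_a\le201$, and some $k$ satisfies $W_a<(1-\Gamma)b_k$ and $\theta b_k\le400(\kappa+3)s_a^2$.

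Such streaks are finite, since part 2 of Claim 3 bounds $s_t^2\le q_t$.

Suppose first that a streak ends at $t$ with long mutations. By Claim 4(b), the next one starts after at most two failures. By Claim 1, it has $e_{a'}\le10^4(e_t+\xi)\le1/100$ and is of type I.

Suppose next that a streak of type I ends with $e_t\ge\xi$. Claim 3 gives (17), and Claim 2 provides an offspring in some band $J_k$. So Claim 4(a) applies. By Claim 1, $e_{t+2}\le100(2+\xi)\le201$ and
$$\theta b_k\le4\theta(q_t+\xi s_t^2)\le4(\kappa+3)s_t^2\le400(\kappa+3)s_{t+2}^2 .$$
The next streak is thus of type II.

Finally, a streak of type II always ends with long mutations. Otherwise Claim 2 and part 1 of Claim 3 would place an offspring of generation $t$ or $t+1$ in a band $J_l$ with $l>k$. Claim 1 would give $g_t\le q_t-s_t^2<b_l\le b_k/\Lambda$. Then $e_t\le400(\kappa+3)/\Lambda<\xi$, a contradiction.

Consequently, (17) holds at the end of every streak, and at most two failures separate consecutive streaks.

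**Progress.** Let a streak other than the first run from $a$ to $t$, and let the next one start at $a'$. By part 2 of Claim 3 and (17),
$$W_a\ge(1-\Gamma)q_t-5\xi S_t\ge g_t+(0.2-5\xi)S_t .$$
By Claim 4, $W_{a'}\le g_t+S_t/8\le3S_t/\theta$. Hence $W_a-W_{a'}\ge0.07S_t$, and
$$W_{a'}\le\frac{W_a}{1+\theta/50}.$$

By Claims 1 and 4, the second streak starts with $W_a\le\kappa d^2$. So for some $M=O(\ln(d/\varepsilon)/\theta)$, the $M$-th streak starts with $W_a\le\varepsilon^2$. The whole population is then within distance $\varepsilon$ of $x^*$.

It remains to count generations. By part 2 of Claim 3, the bound $s_t^2\le2\kappa d^2$ holds in every successful generation. A successful generation $t$ in the first $M$ streaks is preceded by at most $2M$ failures. Therefore
$$(1+1/\mu)^{t-2M}\,10^{-2M}\le s_t/s_0\le\sqrt{2\kappa}\,d/\varepsilon,$$
which gives $t=O\big((\mu/\theta)\ln(d/\varepsilon)\big)$.

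The argument looks at most three generations ahead, so only this order of generations needs to be typical. In setting (A) we have $\mu/\theta=O(\mu+n/(\mu\ln\lambda))$, and in setting (B) we have $\theta=\theta_0$. A union bound with (14) completes the proof of the following theorem.

**Theorem 3** *For every $\kappa\ge1$ there are constants $c,C>0$ with the following property. Let $n\ge C$, and let $f$ be $(\kappa,\Gamma)$-gapped, with $\Gamma\le c$ if $\kappa>1$. Let the ES use the success rule of Section 6 and start from $\mu$ copies of a point at distance $d\ge4\mu\sqrt{b_1}$ from $x^*$. Let $0<\varepsilon\le s_0\le d/n$.*

*(A) Suppose that $\mu\ge C$, $(n\mu)^5\le\lambda\le e^{cn}$ and $\Gamma\le c\mu^2\ln\lambda/n$. Under elitist or comma selection, the whole population comes within distance $\varepsilon$ of $x^*$ in*
$$N=O\Big(\Big(\mu+\frac n{\mu\ln\lambda}\Big)\ln\frac d\varepsilon\Big)$$
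*generations, with probability $1-O(N/\sqrt\lambda)$.*

*(B) Suppose that $C\sqrt n\le\mu\le n$ and $\lambda=5\mu$. Under comma selection, the same happens in $N=O(\mu\ln(d/\varepsilon))$ generations, with probability at least $1-Ne^{-\Omega(\sqrt n)}$. For $\mu=\lceil C\sqrt n\rceil$ the runtime is $O(n\ln(d/\varepsilon))$.*

*All hidden constants depend only on $\kappa$.*

## 8 The Threshold for Polynomial Runtime

We return to Gap and Cliff, for which $\kappa=1$, $b_1\le1$ and $\Gamma\le3\Delta$. Let $\mu$ and $|x_0|\ge4\mu$ be polynomially bounded. Let $T^*$ be the least number of evaluations within which the gap can be overcome with probability at least $1/2$, where $\lambda$ and the adaptation may be chosen freely.

Since $2T(T+\mu)\le4\mu T^2$, Theorems 1 and 2 give
$$T^*\ge(8\mu)^{-1/2}\exp\big(n\Delta/(25600\mu^2)\big).$$

Conversely, apply Theorem 3(A) with $\varepsilon=s_0=1/n$ and
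$$\lambda=\big\lceil n^K\exp\big(3n\Delta/(c\mu^2)\big)\big\rceil .$$
The condition on $\Gamma$ holds, and $N$ is polynomial. A large constant $K$ ensures $\lambda\ge(n\mu)^5$ and a failure probability below $1/2$. If $\mu$ exceeds a suitable absolute constant, then $\lambda\le e^{cn}$ for large $n$. Thus $T^*\le N\lambda$, and we arrive at our main result.

**Theorem 4** *There are absolute constants $\mu_0,c',C'>0$ such that the following holds. Let $0<\Delta\le1/3$ and $\mu_0\le\mu\le\mathrm{poly}(n)$. Let the population start as $\mu$ copies of a point with $4\mu\le|x_0|\le\mathrm{poly}(n)$. For the $(\mu/\mu+\lambda)$ ES on $\mathrm{Gap}^\Delta$ or $\mathrm{Cliff}^\Delta$, and for the $(\mu/\mu,\lambda)$ ES on $\mathrm{Gap}^\Delta$, with isotropic mutations,*
$$c'\,\frac{n\Delta}{\mu^2}-O(\log n)\ \le\ \ln T^*\ \le\ C'\,\frac{n\Delta}{\mu^2}+O(\log n).$$
*In particular, $T^*$ is polynomial in $n$ if and only if $\Delta=O(\mu^2\log n/n)$.*

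## 9 Discussion and Conclusion

Recombining $\mu$ parents multiplies the size of the gaps that can be overcome efficiently by a factor of order $\mu^2$. Theorem 1 covers the steady-state $(2+1)$ ES suggested by Jägersküpper (2005), in the form that averages its two parents before every mutation. Started from a single point, this strategy still needs superpolynomial time unless $\Delta=O(\log n/n)$, and exponential time for constant $\Delta$. Under the assumptions of Theorem 4, the smallest population that overcomes a gap of constant size in polynomial time has $\Theta(\sqrt{n/\log n})$ parents.

Some assumption on the start is needed in both directions. If the initial parents were three or more orthogonal unit vectors, their centroid would already lie in $B$. On the other hand, an elitist population that starts in one local optimum of Gap almost surely stays there until it hits $B$ directly, so recombination does not help. The population has to spread while it approaches the gap.

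The proof of Theorem 3 uses little about selection after a failure: only that the new parents come from the old parents and the offspring. Part (B) therefore also holds if failed generations are discarded, so that the worst parent never deteriorates. A similar acceptance rule was studied by Diouane, Gratton, and Vicente (2015). For ordinary elitist selection our proof needs a large $\lambda$, and we do not know whether $O(n\log(d/\varepsilon))$ evaluations can be achieved.

We have not optimized the constants, and they are far too large to guide parameter choices. The upper bounds are proved for one rule and for mutations of fixed length. It remains open whether Gaussian mutations under self-adaptation or cumulative step-size adaptation attain the same threshold. By Theorems 1 and 2, they cannot exceed it.
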